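# A Dichotomy for Learning Smallest Interpretable Models on Numerical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine for which model types a smallest model fitting given numerical data can be computed efficiently. A model type is any decidable class of Boolean functions closed under fixing inputs, and a model applies such a function to threshold tests. The parameters are the number $s$ of tests and the number $\delta$ of features in which two examples can differ. We show that the problem is fixed-parameter tractable if the models are decision trees up to a bounded number of tests, and W[1]-hard for every other model type. A special case is the conjecture of Ordyniak, Paesani, Rychlicki, and Szeider that decision sets, decision lists, and binary decision diagrams are intractable over unbounded domains. We give a second complete classification for the parameter $s$ plus the number of features. Its tractable side is strictly larger and is described by a new measure, list width.

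## 1. Introduction

Small symbolic classifiers are valued because people can inspect them, but finding a smallest one that fits given data is NP-hard. On Boolean data, the problem becomes fixed-parameter tractable (FPT) when parameterized by the size $s$ and the maximum number $\delta$ of features in which two differently labelled examples differ. Ordyniak, Paesani, Rychlicki, and Szeider [11] showed this in one framework for decision trees (DTs), decision sets (DSs), decision lists (DLs), binary decision diagrams (BDDs), and their ensembles.

On numerical data, a model compares features with thresholds, and the thresholds must be learned too. DTs remain tractable [2]. The authors of [11] ask whether their other model types do, and conjecture that they do not. Behind this lies a more general question: which property of a model type makes it learnable?

We answer this question for all model types and for both standard parameterizations (Theorem 1).

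- For the parameter $s+\delta$, a model type is tractable if it has bounded *tree distance*, and W[1]-hard otherwise. Bounded tree distance means that, once the outcomes of a bounded number of tests are known, the remaining tests form a decision tree. So decision trees are essentially the only tractable models.
- For the parameter $s+|F|$, where $F$ is the set of features, a model type is tractable if it has bounded *list width*, and W[1]-hard otherwise. Bounded list width means that, for every input, the model can be written as a decision list whose conditions include all but a bounded number of the tests that are decisive for that input.

| model type | $s+\delta$ | $s+\lvert F\rvert$ |
|---|---|---|
| DT | FPT [2] | FPT [7] |
| majority of a DT and $O(1)$ single tests | FPT | FPT |
| DT whose leaves hold functions of two tests | W[1]-hard | FPT |
| DS (even with two terms), DL, BDD | W[1]-hard | W[1]-hard |
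| ensembles (even of single tests) | W[1]-hard | W[1]-hard |

*Table 1: Some instances of the classification.*

The main difficulty is that a model type comes with no syntax, so all structure must be extracted from arbitrary Boolean functions. We use the graph of literals that can be decisive at the same input. With matching theory, we show that a function either decomposes like a list or a tree, or contains one of two obstructions, which we call flowers and fans. The decompositions give the algorithms, and each obstruction gives a reduction from Clique.

## 2. Related Work

**Learning Small Models.** Ordyniak and Szeider [12] introduced the parameter $\delta$ and showed that learning DTs is FPT when the domain size is also a parameter. Eiben et al. [2] removed the domain size, and Kobourov et al. [7] gave an algorithm for $s+|F|$. The algorithms for tree ensembles [8] and other model types [11] need bounded domains. We take binary search over thresholds from [12, 7], and branching on misclassified examples from [8, 11]. Kratsch et al. [9] showed that separating two classes in the plane by few axis-parallel lines is FPT.

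**Constraints over Ordered Domains.** Jonsson et al. [6] study problems with few variables whose constraints apply relations from a fixed finite language to monotone maps, such as thresholds. As in our first reduction, hardness there comes from encoding permutations. Their constraints have bounded arity and may be placed on any variables. Ours have unbounded arity and all follow one template. One step of our algorithm is the propagation procedure for max-closed constraints [5].

**Combinatorial Tools.** Lemma 11 follows the usual derivation of Gallai's theorem on disjoint paths [4]. Lemma 14 extends the characterization of decision lists as renamable double Horn functions [3]. The exchange argument in Lemma 9 and Theorem 17 is familiar from hitting sets of brambles [13].

## 3. Preliminaries

We refer to [1] for parameterized complexity, including the W[1]-hardness of Clique and Multicolored Clique.

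**Classification Instances.** A *classification instance* (CI) is a triple $C=(E,F,\mu)$. Every example $e\in E$ assigns an integer to every feature in $F$, and $\mu:E\to\{0,1\}$ gives the labels. A *test* is a pair $(\phi,\theta)$ of a feature and a threshold. Its outcome on $e$ is 1 if $e(\phi)>\theta$, and 0 otherwise. Only polynomially many tests behave differently on $C$, and they include both constant tests.

**Templates and Models.** A *template* is a function $g:\{0,1\}^V\to\{0,1\}$. A *restriction* fixes some variables to constants. A *subfunction on* $U\subseteq V$ is a restriction that fixes exactly $V\setminus U$. A *model* consists of a template and one test per variable. It classifies an example by applying $g$ to the outcomes, and its *size* is $|V|$. It is a *model for* $C$ if it classifies every example correctly.

A *model type* $\Gamma$ is a decidable class of templates closed under restriction and renaming of variables. DTs, DSs, DLs, BDDs, and their ensembles become model types by giving every inner node or literal occurrence its own variable and allowing unused variables.

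**Considered Problem.**

> **$\Gamma$-Minimum Model Size ($\Gamma$-MMS)**
>
> *Instance:* A CI $C$ and an integer $s$.
>
> *Task:* Compute a model for $C$ with template in $\Gamma$ and size at most $s$, if there is one.

**Points and Literals.** Fix a template $g$ and write $\bar b=1-b$. For a *point* $\alpha\in\{0,1\}^V$, we obtain $\alpha^B$ by flipping the variables in $B$. A point is *between* two points if it agrees with them wherever they agree. A variable $v$ is *sensitive* at $\alpha$ if $g(\alpha^v)\ne g(\alpha)$, and *essential* if it is sensitive somewhere. A literal is sensitive at $\alpha$ if it is true at $\alpha$ and its variable is sensitive there.

Two literals on distinct variables are *adjacent* if they are sensitive at a common point. We write $\ell\to\ell'$ if $\ell$ is adjacent to $\neg\ell'$. A *path* is a sequence $\ell_0\to\dots\to\ell_t$ of literals on distinct variables. It is a *cycle* if also $\ell_t\to\ell_0$.

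**Tools.** Besides Ramsey's theorem, we use three classical results.

- *Simon* [14]: a Boolean function with $n$ essential variables has a point with $\Omega(\log n)$ sensitive variables.
- *Tutte–Berge* [10]: if a maximum matching of a graph $G$ misses $d$ vertices, then $G-A$ has exactly $|A|+d$ odd components for some vertex set $A$.
- *Kotzig* [10]: if a nonempty graph has a unique perfect matching, then this matching contains a bridge.

In proofs, "many" denotes a number that tends to infinity with the quantity assumed to be large, when the other parameters are fixed.

## 4. The Framework

### 4.1. Tree Distance

A set $W\subseteq V$ is *tree-like* if it is empty, or if there are $z\in W$ and a partition of $W\setminus\{z\}$ into tree-like sets $W_0,W_1$ such that every subfunction on $W$ has one of the forms
$$f_0,\qquad f_1,\qquad \text{if } z \text{ then } f_1 \text{ else } f_0,$$
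where $f_i$ depends only on $W_i$. The *tree distance* $\mathrm{dist}(g)$ is the minimum size of a set $Z$ such that $V\setminus Z$ is tree-like. Thus, given the values on $Z$, the template is computed by pruning and relabelling one fixed decision tree.

### 4.2. List Width

A *headed partition* of $U\subseteq V$ is a partition in which some parts have a distinguished variable, the *head*. One literal of a head $h$ is its *exit literal* $h^+$, and the other is its *pass literal* $h^-$. Accordingly, $h$ *exits* or *passes* at each point. The *body* of a part consists of its variables other than the head, so a headless part is its own body. A literal on $U$ is *active* if it is not a pass literal.

A headed partition is a *list decomposition* if every subfunction on $U$ can be written as a *list*
$$\text{if } h_1^+ \text{ then } f_1 \text{ elseif } h_2^+ \text{ then } f_2\ \dots \text{ elseif } h_t^+ \text{ then } f_t \text{ else } f_0 .$$
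Here $t\ge0$, the $h_i$ are distinct heads, and the *rule* $f_i$ depends only on the body of $h_i$. The *default* $f_0$ is constant or depends on a single headless part. Different subfunctions may use different heads in different orders.

A headed partition is *aligned with* $\alpha$ if every literal on its ground set that is sensitive at $\alpha$ is a pass literal. Let $\tau(U,\alpha)$ be the minimum size of a set $Z$ such that $U\setminus Z$ has a list decomposition aligned with $\alpha$. The *list width* is
$$\mathrm{lw}(U)=\max_\alpha\tau(U,\alpha),\qquad \mathrm{lw}(g)=\mathrm{lw}(V).$$

**Theorem 1.** *Let $\Gamma$ be a model type.*

*(a) Parameterized by $s+\delta$, $\Gamma$-MMS is FPT if $\Gamma$ has bounded tree distance, and W[1]-hard otherwise.*

*(b) Parameterized by $s+|F|$, $\Gamma$-MMS is FPT if $\Gamma$ has bounded list width, and W[1]-hard otherwise.*

### 4.3. Basic Properties

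The following is immediate from the form of a list.

**Observation 2.** *Consider a list decomposition of $U$.*

*(i) Intersecting its parts with $W\subseteq U$ gives a list decomposition of $W$, where a part that loses its head becomes headless. Hence $\mathrm{lw}(W)\le\mathrm{lw}(U)$.*

*(ii) An active literal is sensitive only where the evaluation of the list ends in its part. Hence active literals of different parts are not adjacent, and $h^-$ is not adjacent to any literal on the body of $h$.*

For each nonconstant subfunction we fix a list with the fewest rules. Its last rule and its default together compute a nonconstant function. A part is *ordinary* if it has a head that is not last in any of these lists. The *remainder* of a list after an ordinary head can be made to output either value: set the last rule and the default suitably, and let the heads in between pass.

A *weak decomposition* is a headed partition in which active literals of different parts are not adjacent. Every list decomposition is weak. The next lemma shows that aligned decompositions can spread any large set over many parts.

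**Lemma 3.** *Let $X\subseteq U$ be sufficiently large in terms of $c$ and $n$, and let all of $X$ be essential for one subfunction on $U$. Then there is a point $\alpha$ with the following property. In every weak decomposition of a set $U\setminus Z$ with $|Z|\le c$ that is aligned with $\alpha$, some $n$ variables of $X$ lie in distinct parts, and each of them is a head or lies in the body of a head sensitive at $\alpha$.*

*Proof.* Fix variables outside $X$ for as long as all of $X$ can be kept essential, and call the resulting function $f$. By Simon's theorem, $f$ has a point with many sensitive variables. Let $\alpha$ be the corresponding point of $g$. Given a decomposition as in the statement, let $S$ consist of these variables outside $Z$. All of them are heads that pass at $\alpha$.

For $x\in S\cap X$, put $v(x)=x$. For $x\in S\setminus X$, choose $v(x)\in X$ that becomes inessential for $f$ when $x$ is fixed to pass.

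Let $v\in X$ be sensitive for $f$ at $\beta$. Every $x\in S\setminus X$ with $v(x)=v$ exits at $\beta$ and is sensitive at $\beta$ or at $\beta^v$. Exit literals are not adjacent, so there are at most two such $x$. Moreover, $x^+$ is adjacent to a literal of $v$. Hence $v$ is in $Z$, is a head, or lies in the body of $x$.

There are thus at least $|S|/3-c$ distinct variables $v(x)$ outside $Z$. A part with head $h$ contains at most two of them, namely $h$ and $v(h)$. □

## 5. Bounded Tree Distance

Both algorithms reduce learning to the choice of thresholds. A *threshold instance on* $W$ has a finite set of candidate thresholds for each $v\in W$ and a set of *constraints* $(f,p,b)$. Here $f$ is a subfunction on $W$, $p\in(\mathbb Z\cup\{\pm\infty\})^W$, and $b\in\{0,1\}$. Thresholds $(\theta_v)_{v\in W}$ satisfy the constraint if $f$ maps the outcomes of the comparisons $p_v>\theta_v$ to $b$.

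We write $k=|W|$ and let $n$ bound the number of constraints and of candidates. Recall that $O(k\log n)^k\le k^{O(k)}n$.

**Lemma 4.** *If $W$ is tree-like, then threshold instances on $W$ can be solved in time $k^{O(k)}n^{O(1)}$. Every unsatisfiable one has an unsatisfiable subset of at most $2^k$ constraints.*

*Proof.* The case $W=\emptyset$ is trivial. Otherwise, fixing $\theta_z=\theta$ divides the constraints into an instance $I_0(\theta)$ on $W_0$ and an instance $I_1(\theta)$ on $W_1$. As $\theta$ increases, $I_0$ gains constraints and $I_1$ loses them. By binary search, find the largest $\theta$ for which $I_0(\theta)$ is satisfiable, and then solve $I_1(\theta)$. This takes $O(\log n)$ recursive calls.

If the instance is unsatisfiable, then so are $I_1(\theta)$ and $I_0(\theta')$, where $\theta'$ is the next candidate. The union of their small unsatisfiable subsets excludes every value of $\theta_z$. If $\theta$ or $\theta'$ does not exist, one subset suffices. □

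**Theorem 5.** *If $\Gamma$ has bounded tree distance, then $\Gamma$-MMS is FPT parameterized by $s+\delta$.*

*Proof.* We may assume that both labels occur. Fix an example $e_0$. Every example differs from $e_0$ in at most $2\delta$ features.

Try every template in $\Gamma$ with at most $s$ variables. By brute force, find a smallest $Z$ such that $W=V\setminus Z$ is tree-like. Guess the tests of a solution on $Z$, for which there are polynomially many choices. Also guess the point $\alpha_0$ of its outcomes on $e_0$.

We assign features to the variables of $W$ one at a time. At each stage, every example gives a constraint on $W$, in which each unassigned variable $v$ is frozen at $\alpha_0(v)$ by setting $p_v=\pm\infty$. If this instance is satisfiable, we obtain a model for $C$ by giving the frozen variables constant tests.

Otherwise, we delete constraints until the instance is minimally unsatisfiable. By Lemma 4, at most $2^s$ examples remain. If the choices so far agree with the solution, then on one of these examples $e$, some unassigned $v$ has an outcome different from $\alpha_0(v)$ in the solution. The feature of $v$ is one in which $e$ and $e_0$ differ. We branch over these at most $s2^{s+1}\delta$ possibilities, to depth at most $s$. □

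## 6. Bounded List Width

List width is a condition on one point at a time. We turn it into a recursive decomposition.

A set is *splittable* if it has a list decomposition with at least two parts, at least one of them headless. A *block* is a set of at least two variables that is not splittable. We define *depth* inductively. For $d\geq0$, we have $\mathrm{depth}(U)\le d$ if every block $W\subseteq U$ has a nonempty subset $H$ such that

- $H$ is a single variable or the set of heads of a list decomposition of $W$, and
- $d\ge1$ and $\mathrm{depth}(W\setminus H)\le d-1$.

**Observation 6.**

*(i) All variables of a block are essential.*

*(ii) A block inside the ground set of a list decomposition either lies in one body, or contains a head of every part that it meets.*

*(iii) The depth of a set is the maximum depth of its blocks, or 0 if it has none. Deleting a variable lowers the depth by at most one.*

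*(iv) If $U$ has a list decomposition whose bodies have depth at most $d$, then $\mathrm{depth}(U)\le d+1$.*

For (i), an inessential variable can be split off as a headless part. Item (ii) follows from Observation 2(i), item (iii) from the definition, and (iv) from (ii).

**Lemma 7.** *Threshold instances on a set $W$ of depth at most $d$ can be solved in time $k^{O(k)}n^{d+O(1)}$.*

*Proof.* The case $k\le1$ is trivial. Given a list decomposition, order the thresholds of each head so that a higher one makes it exit on more constraints. Fixing the thresholds of all heads routes every constraint to one body. We regard constant defaults as belonging to an empty headless part. Lowering a head can only add constraints to the bodies of other parts.

*Suppose that $W$ is splittable, with headless part $P$.* In every constraint whose default depends on $P$, fix $P$ so that the default outputs the required label. This gives a relaxation $I'$ on $W\setminus P$.

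Two solutions of $I'$ can be combined. Take each headed part from a solution in which its head is highest, and all headless parts from the first solution. A constraint routed to a part in the combination was also routed there in the solution supplying that part. So the combination is a solution.

Hence, if $I'$ is satisfiable, one solution maximizes all heads simultaneously. We find it by binary search, with $O(k\log n)$ recursive calls that restrict the candidates. It routes to $P$ only constraints that every solution routes there. One further call, on $P$, finishes this case.

*Suppose that $W$ is a block,* and take $H$ from the definition of depth. If $H$ is a single variable, try all its thresholds. Otherwise, start with all heads at their highest thresholds and solve the instances on the bodies. We maintain that no solution has any head higher than its current value.

If the instance on the body of $h$ is unsatisfiable, then no solution uses the current value of $h$. We lower $h$ and repeat. We reject if this is impossible or if the instance on a headless part is unsatisfiable. We accept if all instances are satisfiable. This takes $O(k^2n)$ calls on sets of depth at most $d-1$.

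Every branch of the recursion has length at most $k$ and meets the block case at most $d$ times. □

To bound the depth, we show that inside a block the list width drops in almost every body.

**Lemma 8.** *Let $\mathcal D$ be a list decomposition of $U\setminus Z$ with at most $M$ nonconstant subfunctions, and let $N\subseteq U$ be a block. At most $3M$ headed parts have a body $B$ with $B\cap N\ne\emptyset$ and $\mathrm{lw}(B)=\mathrm{lw}(U)$.*

*Proof.* Otherwise, more than $2M$ such parts are ordinary. We show that $N$ is splittable.

*Step 1: two further decompositions.* For each of these parts, choose a point $\alpha$ with $\tau(B,\alpha)=\mathrm{lw}(U)$ at which a variable of $B$ is sensitive. The last condition is automatic if $\mathrm{lw}(U)>0$, and can be met by Observation 6(i) otherwise. Three of the points use the same list $L$. Let their parts be $P_1,P_2,P_3$, in the order of $L$, with heads $h_i$, bodies $B_i$, and points $\alpha_i$. Their rules in $L$ are nonconstant. The signs in $h_i^\pm$ always refer to $\mathcal D$.

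Since the parts are ordinary, $h_i^+$ is adjacent to both literals of every essential variable of $B_i$. Also, $h_2^-$ and $h_3^-$ are adjacent: let all heads of $L$ pass and let both rules disagree with the default.

For $t\in\{2,3\}$, change $\alpha_t$ on $B_1$ and on the remainder after $h_t$ so that $h_1^-$ and $h_t^+$ become sensitive. The sensitive literals on $B_t$ do not change. Take a list decomposition $\mathcal D_t$ of $U\setminus Z_t$ aligned with $\alpha_t$, where $|Z_t|\le\mathrm{lw}(U)$. Restricting it to $B_t$ shows that $|Z_t\cap B_t|\ge\mathrm{lw}(U)$, so $Z_t\subseteq B_t$. In $\mathcal D_t$, the literal $h_1^+$ is an exit literal and $h_t^+$ is a *pass* literal.

*Step 2: no path in $U$ leads from $h_1^+$ to a literal on $P_2\cup P_3$.* In a weak decomposition, no path leads from an exit literal to a pass literal. Indeed, by induction, every step goes to an exit literal or to a body variable of the current part, whose head has already been visited.

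Now suppose that a path from $h_1^+$ first meets $P_2\cup P_3$ in a literal $\ell$ on $P_t$, and let $t'$ be the other index. If $\ell=h_t^+$, this contradicts the previous paragraph for $\mathcal D_t$. Otherwise, $\ell=h_t^-$ or $\ell\to h_t^-$, and we continue with $h_t^-\to h_{t'}^+$. The resulting path avoids $Z_{t'}$ and gives the same contradiction for $\mathcal D_{t'}$.

*Step 3: a common prefix.* For heads $u,u'$ of $\mathcal D_2$, draw an arc from $u$ to $u'$ if, in some list of $\mathcal D_2$, $u'$ precedes $u$, the rule of $u$ can output some value $b$, and the rule of $u'$ can output $\bar b$.

Such an arc gives a path from the exit literal of $u$ to that of $u'$. If the remainder after $u$ can output $\bar b$, a single step suffices. Otherwise, the rule of $u$ is nonconstant, by minimality of the list. Choose an assignment of its body with output $b$ and a literal $\ell$ sensitive for the rule. Then the path goes through $\ell$ in two steps.

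Let $X$ be the union of the parts of $\mathcal D_2$ whose heads are reachable from $h_1$ along arcs. By Step 2, $h_2\notin X$. Every essential variable of $B_1$ is in $X$, since both its literals are adjacent to $h_1^+$. No essential variable of $B_2$ is in $X$, since an active literal on $X$ adjacent to $h_2^+$ would give an arc to $h_2$.

If a rule outside $X$ precedes a rule in $X$ in a list of $\mathcal D_2$, then both are the same constant. By swapping neighbouring rules, we can therefore move the rules in $X$ to the front.

*Step 4: restoring $Z_2$.* Let $f$ be a subfunction on $U$. Write its arguments as $(\xi,\eta,\zeta)$, assigning $X$, $U\setminus(X\cup Z_2)$, and $Z_2$, respectively. By Step 3, for each $\zeta$ there is a sequence of rules on $X$ with result $\Lambda_\zeta(\xi)\in\{0,1,*\}$, where $*$ means that all its heads pass. The function $f$ outputs this result, with $*$ replaced by a value $T(\eta,\zeta)$. Under $h_2^-$, neither $f$ nor $T$ depends on $\zeta$, because $Z_2\subseteq B_2$.

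We claim that the function $f(\cdot,\eta,\zeta)$ depends only on $b=T(\eta,\zeta)$. If $T$ takes the value $b$ at some $\eta'$ satisfying $h_2^-$, then this function equals $f(\cdot,\eta',\zeta)$, which is independent of $\zeta$.

Otherwise, say $b=1$ and $T=0$ under $h_2^-$. Then $\Lambda_\zeta^{-1}(1)$ is independent of $\zeta$. So a failure of the claim gives $\xi,\eta,\zeta,\zeta'$ with $T(\eta,\zeta)=1$, $\Lambda_\zeta(\xi)=*$, and $\Lambda_{\zeta'}(\xi)=0$. Thus $f(\xi,\eta,\zeta)=1$ and $f(\xi,\eta,\zeta')=0$. These points differ only on $B_2$, so their list in $\mathcal D$ exits at $h_2$. Change the second point so that the remainder after $h_2$ outputs 1. The resulting point $(\xi^*,\eta^*,\zeta')$ has value 0, and flipping $h_2$ gives value 1. The latter forces $\Lambda_{\zeta'}(\xi^*)=1$, contradicting the former. This proves the claim.

If $T$ is constant, then any one $\Lambda_\zeta$ serves for all $\zeta$. Otherwise, some $T(\cdot,\zeta)$ is nonconstant, since $T$ is independent of $\zeta$ under $h_2^-$. By the claim, this $\Lambda_\zeta$ serves for all $\zeta$.

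Hence the parts in $X$, together with the headless part $U\setminus X$, form a list decomposition of $U$. As $N$ meets both $X$ and $U\setminus X$, it is splittable. □

**Lemma 9.** *The depth of $U$ is bounded in terms of $w=\mathrm{lw}(U)$ and the number $m$ of nonconstant subfunctions on $U$.*

*Proof.* We use induction on $w$. Let $M=2^wm$. Let $d$ bound the depth of sets with list width less than $w$ and at most $M$ nonconstant subfunctions, where $d=0$ if $w=0$. Let $N\subseteq U$ be a block, and let $X\subseteq N$ be a smallest set with $\mathrm{depth}(N\setminus X)\le d+1$. By Observation 6(iii), it suffices to bound $|X|$.

Some subfunction on $U$ depends on at least $|X|/m$ variables of $X$. If $X$ is large, Lemma 3 gives a list decomposition of $U\setminus Z$, with $|Z|\le w$, in which $X$ meets more than $w+6M$ headed parts.

Call a headed part with body $B$ *heavy* if $\mathrm{depth}(B\cap N)>d$, and *light* otherwise. The set $B$ has at most $M$ nonconstant subfunctions, so a heavy part has $\mathrm{lw}(B)=w$. By Lemma 8, at most $3M$ parts are heavy.

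Obtain $X'$ from $X$ by removing all variables in light parts and adding the variables of $N$ that lie in $Z$ or are heads of heavy parts. Then $|X'|<|X|$. By Observation 6(ii), a block in $N\setminus X'$ lies in a heavy body, in a headless part, or in the union of the light parts. In the first two cases it avoids $X$. In the third, Observation 6(iv) applies. So $\mathrm{depth}(N\setminus X')\le d+1$, a contradiction. □

There is only one subfunction on $V$. Trying all templates with at most $s$ variables and all assignments of features to them, we obtain the following from Lemmas 7 and 9.

**Theorem 10.** *If $\Gamma$ has bounded list width, then $\Gamma$-MMS is FPT parameterized by $s+|F|$.*

## 7. Obstructions

Let $L$ be a set of literals on distinct variables. A *move from $\ell$ to $\ell'$ in $L$* is a pair of points $\beta,\beta'$ with $g(\beta)=g(\beta')$ such that

- the literals true at $\beta'$ and false at $\beta$ belong to $L$ and include $\ell$ and $\ell'$, and
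- every point between $\beta$ and $\beta'$ that satisfies $\ell$ and $\neg\ell'$ has the other value.

A *link at $\alpha$* is such a set $L$ with distinct literals $\ell_0,\dots,\ell_t\in L$, where $t\ge1$, and a move in $L$ from each $\ell_{i-1}$ to $\ell_i$, such that $\neg\ell_0$ and $\ell_t$ are sensitive at $\alpha$. Its *ends* are the variables of $\ell_0$ and $\ell_t$.

If $\ell\to\ell'$, take a point where $\ell$ and $\neg\ell'$ are sensitive. Flipping either variable gives the two points of a move. In particular, every cycle is a link at some point.

### 7.1. Flowers

An *$r$-flower* consists of $r$ variable-disjoint links at the same point. We show that flowers are the only obstruction to small list width.

**Lemma 11.** *If $g$ has no $r$-flower, then for every $\alpha$ there is a set $Z$ with $|Z|<2r$ such that $V\setminus Z$ has a weak decomposition aligned with $\alpha$.*

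*Proof.* Let $K$ be the set of literals sensitive at $\alpha$. Let $G$ be the graph on all other literals whose edges are the adjacent pairs and the complementary pairs. The complementary pairs form a matching that misses exactly the negations of $K$. Disjoint augmenting paths give disjoint links at $\alpha$. So a maximum matching misses $|K|-2\nu$ vertices for some $\nu<r$. Take a Tutte–Berge set $A$ and put $S=A\cup K$. Then $G-A$ has $|S|-2\nu$ odd components.

Suppose that $q$ variables have both literals in $S$. Then $|S|-2q$ variables, the *candidates*, have exactly one. Each remaining variable has both literals in one component. So every odd component contains a literal of a candidate. Make one such candidate per odd component a head, with its literal in $S$ as pass literal.

Let $Z$ consist of the other $2\nu-2q$ candidates and the $q$ variables above. Group the variables of $V\setminus Z$ by the component containing their literals outside $S$. Adjacent active literals then lie in the same part, and the decomposition is aligned with $\alpha$. □

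A weak decomposition need not be a list decomposition, and we now isolate the reason. A set $B$ with $|B|\ge2$ is a *jump at $\alpha$* if $g(\alpha)=g(\alpha^B)$ and all other points between $\alpha$ and $\alpha^B$ have the other value. Any two of its variables form a cycle that is a link at $\alpha$. So jumps have fewer than $2r$ variables if there is no $r$-flower.

A *defect* of a weak decomposition consists of a head $v$ and a jump $B$ at $\alpha$ inside another part, such that $v$ passes at $\alpha$ and the only points between $\alpha$ and $\alpha^{B\cup\{v\}}$ with value $g(\alpha)$ are $\alpha$, $\alpha^B$, and $\alpha^{B\cup\{v\}}$.

In the next three lemmas, $f$ is a subfunction on a set with a weak decomposition.

**Lemma 12.**

*(a) Let a body variable of a part $P$ be sensitive at $\alpha$. Changing body variables outside $P$, and making heads outside $P$ pass, preserves its sensitivity and the value of $f$. A passing head that is sensitive at $\alpha$ also stays sensitive, provided its part is untouched.*

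*(b) At most one part, called exceptional, has a body variable that is sensitive at a point where the part has no exiting head.*

*(c) Let $u,u'$ be essential body variables of distinct non-exceptional parts with heads $h,h'$. After possibly exchanging the two parts, $h^+$ is adjacent to both literals of $u$, and $h^-$ to both literals of $u'$.*

*(d) Every jump of $f$ lies in one part, and in its body unless the part is exceptional.*

*Proof.* (a) Make the changes one at a time. Each flips a variable whose current literal is active. This variable cannot be sensitive at the current point, nor after flipping the given body variable or the given head, because an active literal of another part is sensitive there.

(b) For two such parts, (a) would give a point at which body variables of both are sensitive.

(c) By (a), we can fix all other variables so that $f$ equals a literal of $u$ when only $h$ exits, and a literal of $u'$ when only $h'$ exits. If both heads exit and both literals have value $b$, then $f$ has value $b$, since $h^+$ and $h'^+$ are not adjacent. So one of $u,u'$, say $u$, is sensitive at a point where both exit. By (a), $f$ equals the literal of $u$ whenever $h$ exits. With $h'$ exiting, $h$ therefore selects between a literal of $u$ and a literal of $u'$, which gives the adjacencies.

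(d) Let $B$ be a jump at $\alpha$. If $|B|=2$, all four pairs of literals are adjacent, so $B$ lies in one part. Let $|B|\ge3$. The variables of $B$ with an active literal at $\alpha$ lie in one part, and so do those with an active literal at $\alpha^B$. These two parts cover $B$, so $B$ contains a body variable, and it lies in both. Finally, if $B$ contains the head, then that head passes at $\alpha$ or at $\alpha^B$, so the part is exceptional. □

A *merge* of two points copies each part from one of them, so that a head exits whenever it exits in either point.

**Lemma 13.** *If $f(\alpha)=f(\beta)=b$ and a merge $\gamma$ has value $\bar b$, then the variables on which $\alpha$ and $\beta$ differ contain a defect.*

*Proof.* Among such pairs between the given points, take one at minimum distance. Write $\gamma=\alpha^A=\beta^B$. The sets $A,B$ are nonempty, no part meets both, and their heads exit at $\gamma$. For $P\subseteq A$ and $Q\subseteq B$, put $\langle P,Q\rangle=\alpha^{P\cup Q}$. If $P\subseteq P'$ and $Q\subseteq Q'$, then $\langle P',Q\rangle$ is a merge of $\langle P,Q\rangle$ and $\langle P',Q'\rangle$.

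Suppose that $\langle P,Q\rangle\notin\{\alpha,\beta\}$ has value $b$. By minimality, so do $\langle P,\emptyset\rangle$ and $\langle A,Q\rangle$. Now $\gamma$ is a merge of $\langle P,\emptyset\rangle$ and $\beta$, and also of $\alpha$ and $\langle A,Q\rangle$. Minimality forces $P=\emptyset$ and $Q=B$. So only $\alpha$, $\beta$, and possibly $\alpha^B$ have value $b$.

If $|A|=|B|=1$, then active literals of different parts are sensitive at $\gamma$. So by symmetry $|B|\ge2$, and all of $A\cup B$ is sensitive at $\alpha$. The literals on $B$ are active there. Hence $B$ lies in one part and $A$ consists of heads.

At $\beta$, these heads exit and a body variable of $B$ is sensitive, so no variable of $A$ is sensitive. This forces $|A|=1$ and $f(\alpha^B)=b$, which is a defect. □

**Lemma 14.** *If there is no defect, then $f$ can be written as a list, except that its default may depend on the body of any one part.*

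*Proof.* By Lemma 13, merging two points of equal value preserves the value. We use only this property, and induct on the number of heads. Let $f^*$ be $f$ with all heads exiting. Both preimages of $f^*$ are products over the bodies. They are disjoint, so $f^*$ depends on at most one body.

Suppose that $f^*$ depends on the body of $P$, and let $\alpha$ be any point at which the head of $P$, if there is one, exits. Take a point of the same value at which all heads exit, and merge the two, copying only $P$ from $\alpha$. This shows that $f(\alpha)=f^*(\alpha)$. If $P$ is headless, we are done. Otherwise, its head $h$ gives the first rule.

Suppose that $f^*$ is the constant $b$. If there are no heads, we are done. Otherwise, some head $h$ forces the value $b$ by exiting, and gives the first rule. If none did, merging one counterexample per head would show that $f^*$ takes the value $\bar b$.

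In both cases, fix $h$ to pass, regard its body as a headless part, and apply induction. □

**Theorem 15.** *The list width of a template without an $r$-flower is bounded in terms of $r$.*

*Proof.* Given a point, let $\mathcal D$ be the aligned weak decomposition of $V\setminus Z$ from Lemma 11. Defects have at most $2r$ variables, so it suffices to bound the number of disjoint defects. We can then add a maximal disjoint family to $Z$ and apply Lemma 14. Further deleting the at most $2^{|Z|}$ heads whose bodies occur in defaults leaves an aligned list decomposition.

Suppose that $\mathcal D$ has many disjoint defects $(v_i,B_i)$ at points $\alpha_i$, and pick $y_i\in B_i$. Lemmas 3 and 11 give a point $\alpha'$ and an aligned weak decomposition $\mathcal D'$ of $V\setminus Z'$, with $|Z'|<2r$, in which many $y_i$ lie in distinct parts $P_i$ with heads $h_i$. From now on, heads, bodies, and signs refer to $\mathcal D'$.

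We keep many indices for which the defects avoid $Z'$, the heads $h_i$ avoid $Z$, and the points $\alpha_i$ agree on $Z'$ and have the same value $b$. They then belong to one subfunction, and we discard its exceptional part. By Lemma 12(d), $B_i$ lies in the body of $P_i$. So by Lemma 3, $h_i^-$ is sensitive at $\alpha'$.

The variable $y_i$ is sensitive for both values of $v_i$, so $v_i\ne h_i$. Both $v_i$ and $y_i$ are sensitive at $\alpha_i$. Hence $v_i$ lies in the body of $P_i$, or is a head that passes at $\alpha_i$.

The first alternative holds for at most one index. Otherwise, Lemma 12(c) gives a variable outside $Z$ with one literal adjacent to both literals of $v_i$, and the other adjacent to both literals of $v_j$. This is impossible in $\mathcal D$, where $v_i$ and $v_j$ are distinct heads.

We may therefore assume that all $v_i$ are heads. Keeping a third of the indices, we have $v_i\ne h_j$ for all $i,j$. By Lemma 12(c), after discarding one more index, each $h_i^+$ is adjacent to both literals of $y_i$. Let $\ell_i$ be the literal of $y_i$ that is true at $\alpha_i$.

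Consider two indices $i,j$. Set the bodies of $h_i,v_i$ as in $\alpha_i$, those of $h_j,v_j$ as in $\alpha_j$, and all other bodies arbitrarily. Let $q(S)$ be the value when exactly the heads in $S$ exit. By Lemma 12(a), $\ell_i$ is sensitive when only $h_i$ exits, and
$$q(h_i)=b,\qquad q(h_i,v_i)=\bar b.$$
The same holds for $j$.

Heads alone contain no defect. So if $q(h_i,v_j)=q(h_j,v_i)=b$, Lemma 13 would make $q(h_i,v_i,h_j,v_j)$ equal to both $b$ and $\bar b$. Hence, say, $q(h_j,v_i)=\bar b$, and $\ell_j$ is adjacent to $v_i^-$. We obtain
$$h_j^+\to\ell_j\to v_i^+\qquad\text{and}\qquad\neg\ell_i\to h_i^- .$$
The defect $(v_i,B_i)$ supplies a move from $v_i^+$ to $\neg\ell_i$. Together with the flipped literals of $B_i$, this is a link at $\alpha'$. Taking $r$ disjoint pairs of indices gives an $r$-flower, a contradiction. □

### 7.2. Fans

A template is an *$n$-fan* if it has variables $u_1,\dots,u_n$, the *switches*, with *resting values* such that the restriction $g_0$ to these values satisfies the following.

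- (F1) All variables of $g_0$ are essential.
- (F2) $g_0$ has $n$ disjoint links, at points $\gamma_1,\dots,\gamma_n$.
- (F3) If any one switch is flipped, the template has the value $1-g_0(\gamma_j)$ at $\gamma_j$ and at the two points obtained from $\gamma_j$ by flipping one end of the $j$-th link.

**Lemma 16.** *A set $W$ that contains no cycle is tree-like.*

*Proof.* Let $W\neq\emptyset$. Join the literals on $W$ by the adjacent pairs and the complementary pairs. The latter form the unique perfect matching. By Kotzig's theorem, the pair of some variable $z$ is a bridge. Let $W_1$ consist of the other variables on the side of the literal $z=1$, and let $W_0$ be the rest.

The part $W_1\cup\{z\}$, with exit literal $z=1$, and the headless part $W_0$ form a weak decomposition. So does the symmetric choice with 0 and 1 exchanged. There are no jumps, so Lemma 14 applies to both. Hence a subfunction that depends on $z$ depends only on $W_i$ when $z=i$, and any other subfunction depends on only one side. Induction on $W_0$ and $W_1$ completes the proof. □

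**Theorem 17.** *If $\mathrm{lw}(g)\le c$ and $\mathrm{dist}(g)$ is sufficiently large in terms of $c$ and $n$, then some restriction of $g$ is an $n$-fan.*

*Proof.* Let $X$ be a smallest set of variables meeting all cycles. It is large by Lemma 16, and its variables are essential. Lemma 3 gives a list decomposition of $V\setminus Z$, with $|Z|\le c$ and at most $M=2^c$ lists, in which $X$ meets many headed parts.

Define a digraph $D$ on the ordinary heads. It has an arc from $h$ to $h'$, of *type* $(L,b)$, if $h'$ precedes $h$ in the list $L$, the rule of $h$ can output $b$, and the rule of $h'$ can output $\bar b$. Letting the remainder after $h$ output $\bar b$ shows that $h^+\to h'^+$, at a point where all other ordinary heads pass. So directed cycles of $D$ give cycles.

Conversely, take a cycle that avoids $Z$ and the non-ordinary heads. If it contains no head, it lies in one body. Otherwise, cut it into segments at the steps that change the part. By Observation 2(ii), these are exactly the steps whose adjacent pair contains a pass literal. Each pass literal occurs in at most one such pair, and each segment has at most one head. By counting, each segment has a head, and each of these pairs joins an active literal to a pass literal. Every head of the cycle thus has an arc to another one, so the heads contain a directed cycle of $D$.

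Call an ordinary part *bad* if its body contains a cycle. Let $Y$ be a smallest set meeting all directed cycles of $D$. Remove from $X$ its variables in ordinary parts that are not bad, and add $Z$, $Y$, and the at most $M$ non-ordinary heads. The result still meets all cycles. By minimality of $X$, there are many bad parts or $Y$ is large.

A chordless directed cycle of $D$ has no two arcs of the same type, since the later of their two sources would have arcs to both targets. So it has at most $2M$ arcs, and $D$ has at least $|Y|/(2M)$ disjoint directed cycles.

In either case, we have many cycles on disjoint sets of ordinary parts. We view each as a link, as follows.

- A cycle in the body of $h$ is a link at a point where some list $L$ exits at $h$ with some value $b$. Its *guard* is $h$.
- For a cycle of $D$, choose an arc from $h$ to $h'$, of type $(L,b)$. The cycle is a link with ends $h,h'$, at a point where $L$ exits at $h$ with value $b$. Its *guard* is $h'$.

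In both cases, the rule of the guard in $L$ can output $\bar b$. Choose $2n$ cycles with the same $(L,b)$ and order them by the positions of their guards in $L$. The first $n$ guards are the switches, and they rest by passing. Fix their bodies so that their rules in $L$ output $\bar b$. The last $n$ cycles are the links. All their adjacencies occur at points where the switches pass, which gives (F2).

Choose a point $\gamma$ that uses $L$, at which all heads except possibly the last of $L$ pass, and whose value is $\bar b$. Set the bodies in each link as the description above requires. The $j$-th link is then a link at $\gamma_j=\gamma^{h_j}$, where $h_j$ is its exiting head. Every switch precedes the guard of this link, which gives (F3).

Finally, each $h_j$ is essential for $g_0$. So fixing the inessential variables of $g_0$ as in $\gamma$ gives (F1) and preserves (F2) and (F3). □

## 8. Completing the Classification

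Both reductions use the following encoding. Let $g_0$ be a template whose variables are all essential, with a family of disjoint links. Create one feature per variable, with domain $\{0,\dots,n+1\}$. For every point $\alpha$, add the *corner* $e_\alpha=(n+1)\alpha$ with label $g_0(\alpha)$.

To put a literal *at level* $j$ means to give its feature the value $j$ if the literal is $v=0$, and $n+1-j$ if it is $v=1$. For every move $(\beta,\beta')$ of a link and every $j\in\{1,\dots,n\}$, add an example with label $g_0(\beta)$. It is obtained from $e_\beta$ by putting at level $j$ all literals that are true at $\beta'$ and false at $\beta$.

Because of the corners, every model has a test separating 0 from $n+1$ on each of these features. Call a link *clean* if its features carry no further tests. Each literal $\ell$ of a clean link then has a number $t(\ell)\in\{0,\dots,n\}$ such that the outcome at level $j$ satisfies $\ell$ exactly when $j\le t(\ell)$.

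An example that differs from a corner only on clean links and untested features has the same outcomes as some corner $e_\alpha$. We say that it *rounds to* $\alpha$. Its label must be $g_0(\alpha)$, whatever template the model uses. In particular, a move from $\ell$ to $\ell'$ forces $t(\ell)\le t(\ell')$. Writing $\ell_{\rm first}$ and $\ell_{\rm last}$ for the first and last literal of a clean link, we get
$$t(\ell_{\rm first})\le t(\ell_{\rm last}).\tag{1}$$

Conversely, to give a link the *value* $t$ means to choose $t(\ell)=t$ for all its literals. With the template $g_0$, any choice of values classifies the examples so far correctly.

To *probe* a link at $\alpha$ with an interval $[a,a']$ means to modify $e_\alpha$ by putting $\ell_{\rm first}$ at level $a'+1$ and $\ell_{\rm last}$ at level $a$. If both sides of (1) equal $t$, then rounding flips no end when $t\in[a,a']$, and exactly one end otherwise.

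**Theorem 18.** *If $\Gamma$ contains templates with arbitrarily large flowers, then $\Gamma$-MMS is W[1]-hard parameterized by $s+|F|$, and hence also by $s+\delta$.*

*Proof.* We reduce from Clique with parameter $k\ge3$. Let $r=k(k-1)$. We first find an $r$-flower at a point $\alpha$ such that $g(\alpha^{\{u,w\}})$ is the same for all ends $u,w$ of different links.

In a very large flower, colour each pair $i<j$ of links by the four values obtained by flipping one end of each. Ramsey's theorem gives $3r$ links on which the colour is constant. If all four values differ from $g(\alpha)$, we are done.

Otherwise, there are ends $u_i$, all first or all last, and ends $w_j$ such that $g(\alpha^{\{u_i,w_j\}})=g(\alpha)$ for $i<j$. Then $\{u_i,w_j\}$ is a jump, so all four pairs of its literals are adjacent. The triples $u_{2p-1},w_{2r+p},u_{2p}$ for $1\le p\le r$ give links at $\alpha$ whose ends have the required property.

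We find such a template by enumerating $\Gamma$, in time depending only on $k$. We fix its inessential variables, apply the encoding, and put $s=|V|=|F|$. All links are then clean in every solution.

Number the ordered pairs of adjacent vertices of the input graph $0,\dots,n$, sorted by first vertex. The pairs starting at a vertex $a$ form an interval $I_a$.

For each link and each $j\in\{1,\dots,n\}$, add the example obtained from $e_\alpha$ by putting both $\ell_{\rm first}$ and $\ell_{\rm last}$ at level $j$, with label $1-g(\alpha)$. These examples round to points of the right label exactly when (1) is an equality. So each link has a well-defined number $t$.

For two links and intervals $I,I'$, we can now express $t\in I\Leftrightarrow t'\in I'$.

- If flipping two ends gives $g(\alpha)$, add one example that probes the links with $I$ and $I'$, with label $g(\alpha)$.
- Otherwise, for every violating pair $(t,t')$, add an example that probes them with $\{t\}$ and $\{t'\}$, with label $1-g(\alpha)$.

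Index the links by pairs $(i,j)$ of distinct elements of $\{1,\dots,k\}$. Require that $t_{ij}$ is a given vertex pair exactly when $t_{ji}$ is its reverse. Also require $t_{ij}\in I_a\Leftrightarrow t_{ij'}\in I_a$ for all $i,j,j',a$. These conditions say that $t_{ij}=(a_i,a_j)$ for a clique $a_1,\dots,a_k$. So every solution gives a clique, and a clique gives values for which $g$ classifies all examples correctly. □

**Theorem 19.** *If $\Gamma$ contains arbitrarily large fans, then $\Gamma$-MMS is W[1]-hard parameterized by $s+\delta$.*

*Proof.* We reduce from Multicolored Clique with classes $V_1,\dots,V_k$, where $k\ge2$. Take a large fan in $\Gamma$ and fix all but $k$ switches to their resting values. Assign $k+1$ links to each pair of classes, and apply the encoding to $g_0$. Number the edges between each pair of classes $0,\dots,n$, repeating edges if necessary.

For each vertex $a\in V_i$, add a Boolean feature $\rho_a$. It has the resting value of $u_i$ unless stated otherwise. For each link, at a point $\gamma$, each edge number $p$ of its pair of classes, and each endpoint $a$ of that edge, add an example with label $1-g_0(\gamma)$. It probes the link with $\{p\}$ and has $\rho_a$ flipped. Let $s$ be $k$ plus the number of variables of $g_0$. Then $\delta\le s$.

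Given a clique $a_1,\dots,a_k$, let $u_i$ test $\rho_{a_i}$, and give each link the number of its clique edge as value. In each new example, an end of the link or a switch is flipped, or one of each. By the definition of a link and (F3), the example is classified correctly.

Conversely, a solution has at most $k$ tests besides those forced by the corners. So each pair of classes has a clean link. Let $p=t(\ell_{\rm first})$ for this link, and let $a$ be an endpoint of edge $p$. If $\rho_a$ were untested, then by (1) the corresponding example would round to $\gamma$, which has the other label.

The vertices whose features are tested therefore span an edge between every two classes. There are at most $k$ of them, so they form a clique. □

*Proof of Theorem 1.* The algorithms are given by Theorems 5 and 10. If $\Gamma$ has unbounded list width, then Theorems 15 and 18 give hardness for both parameters. If it has bounded list width and unbounded tree distance, then it contains arbitrarily large fans, by Theorem 17 and closure under restriction. Theorem 19 gives hardness for $s+\delta$. □

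We can now settle the conjecture of [11].

**Corollary 20.** *Over unbounded domains, learning a smallest DS, DL, or BDD is W[1]-hard parameterized by $s+\delta$, and even by $s+|F|$. This also holds for the size measures of [11].*

*Proof.* All three types contain $(x_1\wedge\dots\wedge x_{2r})\vee(y_1\wedge\dots\wedge y_{2r})$. The paths $\neg x_{2i-1}\to y_{2i-1}\to\neg y_{2i}\to x_{2i}$ form an $r$-flower at the point where exactly the $x_i$ are true.

In [11], the size of a DS or BDD is its number of tests plus a constant. The size of a DL also counts its rules. The template above uses three rules. Fewer cannot classify the corners, since neither class is a subcube. So the reduction of Theorem 18 works with the size bound $|V|+3$. □

The other entries of Table 1 are obtained in the same way. The majority of $4r+1$ tests has the $r$-flower $\neg x_{2i-1}\to x_{2i}$ at the point where exactly $x_1,\dots,x_{2r+1}$ are true. The majority of a DT and $c$ single tests has tree distance at most $c$.

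A DT with functions of two tests at its leaves has list width at most 2. Delete the two variables of the leaf that is reached, and use the nodes on the path to it as heads. Its tree distance is unbounded. Subfunctions on a tree-like set are read-once decision trees, so such a set cannot contain both variables of a parity leaf.

## 9. Conclusion

We have classified the parameterized complexity of learning smallest models on numerical data for every model type. For $s+\delta$, tractability ends a bounded number of tests beyond decision trees. For $s+|F|$, it extends exactly to bounded list width.

Our bounds are qualitative. In particular, the exponent in Theorem 10 grows very quickly with the list width, and we do not know whether it can be made linear. We also leave open the classification for more than two labels, and for a constant value of $\delta$ or $|F|$.
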